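# Alexandrov's theorem on almost Lipschitz graphs in separable 2-smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on a separable Banach space with an equivalent 2-smooth norm, and let $\beta>5/2$. We show that every Lipschitz graph over $\mathbb R^n$ can be perturbed, arbitrarily little with respect to the modulus of continuity $s\log^\beta(1/s)$, so that $f$ is second order differentiable at the point of the graph above almost every $u\in\mathbb R^n$. For $\beta<1/4$ this fails in every infinite dimensional Banach space.

## 1. Introduction

By Alexandrov's theorem [2], a convex function of finitely many variables has a second order Taylor expansion outside a Lebesgue null set.

Borwein and Noll [3] investigated what remains of this in infinite dimensions. They proved that a continuous convex function of the form $\sum f_i(x_i)$ on $\ell_2$ is second order differentiable on a dense set which is not Aronszajn null [3, Theorem 7.6]. They also obtained density for integral functionals. The subject was pursued by Matoušková and Zajíček [13]. Recently Wang [18] proved dense second order differentiability for all continuous convex functions on separable 2-smooth spaces, and showed that no other separable Banach space has this property. For $\ell_p$, $2<p<\infty$, he obtained expansions in the Fréchet sense.

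Wang's theorems concern density, and the measure theoretic content of Alexandrov's theorem is harder to retain. No finite Borel measure works for all convex functions [3, §4]. Moreover, Matoušek and Matoušková [12] found an equivalent norm on $\ell_2$ which is Fréchet differentiable only on an Aronszajn null set, so the second half of [3, Theorem 7.6] does not extend to general convex functions. In the first order theory, Lindenstrauss and Preiss [11] overcame these obstacles by measuring along surfaces. On a space with separable dual, a continuous convex function is Fréchet differentiable almost everywhere on a typical $C^1$ surface. Here we ask how regular a surface can be if *second* derivatives are to exist almost everywhere on it.

The answer is that it can be Lipschitz up to a power of the logarithm, and that some such power is needed. Let $X=\mathbb R^n\times Y$ be separable and 2-smooth, let $f$ be continuous and convex on $X$, and let $\beta>5/2$. Our main result, Theorem 5.1, provides maps $v:\mathbb R^n\to Y$ with modulus of continuity $O(s\log^\beta(1/s))$ such that

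$$f\text{ is second order differentiable at }(u,v(u))\text{ for almost every }u\in\mathbb R^n.$$

Differentiability refers to all directions of $X$, and $v$ may be taken as close as we please to a given Lipschitz map. The statement reduces to Alexandrov's theorem when $Y=\{0\}$, and it contains the density theorems of [3] and [18]. On $\ell_p$, $2<p<\infty$, it holds in the Fréchet sense. In the other direction, every infinite dimensional space $\mathbb R^n\times Y$ carries a continuous convex function for which no modulus with $\beta<1/4$ will do. In particular, Lipschitz graphs do not suffice. We do not determine the critical exponent.

The main tool is a parametric form of the Borwein–Preiss variational principle [4], in which the maximizer depends on the parameter in an almost Lipschitz way outside a set of small measure. Continuous dependence is known under convexity assumptions on the function to be minimized [9], but these are not available here. We use instead the exponential random shifts employed for graph decompositions by Miller, Peng and Xu [14].

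Several other ingredients have a history. Maximizing over a subspace of finite codimension, in order to apply Alexandrov's theorem in the remaining variables, goes back to P.-L. Lions (see [5]). Finding differentiability points by making a derivative nearly extremal is an idea of Preiss [16]. Wang [18] obtains his points by minimizing a functional of second order upper bounds. We minimize integrals of such bounds over whole graphs, and we lower them with Hopf's barrier [10, Lemma 3.4].

Section 2 fixes notation and introduces test functions. The variational principle is proved in §3, and the barrier construction is carried out in §4. Section 5 contains the main theorem, and §6 shows that a logarithmic factor is necessary. All spaces are real.

## 2. Second derivatives and test functions

For a function $g$ on a Banach space we write

$$\sigma_g(x,h)=g(x+h)+g(x-h)-2g(x),\qquad R_g(x,h)=g(x+h)-g(x)-\langle g'(x),h\rangle,$$

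the latter when $g$ is Fréchet differentiable at $x$.

**Definition 2.1** (see [3]). A continuous convex function $f$ is *second order differentiable* at $x$ if there are a continuous linear functional $x^*$ and a bounded quadratic form $q$ such that, for every $h$,

$$f(x+th)=f(x)+t\langle x^*,h\rangle+\tfrac12t^2q[h]+o(t^2)\qquad(t\to0).$$

It is *strongly* second order differentiable at $x$ if this holds uniformly for $\|h\|\le1$. It is *Lipschitz smooth* at $x$ if $\sigma_f(x,h)=O(\|h\|^2)$ as $h\to0$.

We denote the set of points of second order differentiability by $D_f^2$, and the set of Lipschitz smooth points by $L_f$. By [3, Proposition 2.2], $D_f^2\subset L_f$.

We call a Banach space *2-smooth* if it has an equivalent norm whose square has a Lipschitz derivative. This is the same as having martingale type 2 (see [15] and [18, Remark 1.2]). Examples are Hilbert spaces and the spaces $L_p$ and $W^{k,p}$ with $2\le p<\infty$.

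Until the end of §5, $X$ is separable and 2-smooth, and $Y$ is a closed subspace of codimension $n\ge1$. We write $X=\mathbb R^n\times Y$ and $\pi(u,y)=u$. We renorm $X$ so that $\|(u,y)\|^2=|u|^2+\|y\|^2$ and so that this function has a Lipschitz derivative. Lebesgue measure is denoted by $m$, closed balls by $B(a,r)$, and $B_r=B(0,r)\subset\mathbb R^n$.

**Definition 2.2.** A *test function* is a function $\phi:X\to\mathbb R$ with Lipschitz derivative which is $C^2$ on finite dimensional affine subspaces, and for which

$$\phi''(x)[h]=\frac{d^2}{dt^2}\phi(x+th)\Big|_{t=0}$$

is continuous in $x$ for each $h$. We write $\mathcal T$ for the space of test functions, and put

$$|\phi|_2=\sup_{x\in X,\ \|h\|\le1}|\phi''(x)[h]|,\qquad |\phi|_+=\sup_{x\in X,\ \|h\|\le1}\phi''(x)[h].$$

Both quantities are nonnegative and subadditive. Taylor's formula gives $R_\phi(x,h)\le\frac12|\phi|_+\|h\|^2$ and $\sigma_\phi(x,h)\le|\phi|_+\|h\|^2$.

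The space $\mathcal T$ is stable under continuous affine substitutions. It contains the sum of a series $\sum\phi_j$ of test functions whenever $\sum(|\phi_j(0)|+\|\phi_j'(0)\|+|\phi_j|_2)<\infty$. If $0\le P\in\mathcal T$, then $\|P'\|^2\le2|P|_2P$ by Taylor's formula. For $\vartheta\in C^2(\mathbb R)$ the chain rule therefore gives

$$|\vartheta\circ P|_2\le|P|_2\sup_{r\ge0}\big(|\vartheta'(r)|+2r|\vartheta''(r)|\big),\tag{2.1}$$

and $\vartheta\circ P\in\mathcal T$ when the right side is finite.

The following substitute for the square of the norm comes from a standard convolution; see [8] and [18, Lemma 2.7].

**Lemma 2.1.** *There is $N\in\mathcal T$ with $N(0)=0$ and $N(x)\ge\max(0,\|x\|^2-1)$.*

*Proof.* Let $(h_i)_{i\ge1}$ be dense in the unit ball. Let $\tau_i$ be independent random variables with a common smooth even density supported in $[-1,1]$. Put $\xi=\sum2^{-i}\tau_ih_i$ and

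$$N(x)=\mathbb E\|x+\xi\|^2-\mathbb E\|\xi\|^2.$$

Since $N$ is even and convex, $N\ge N(0)=0$. Jensen's inequality gives $N(x)\ge\|x\|^2-1$, and $N'$ is Lipschitz.

A translation of $x$ along $h_i$ can be transferred to the density of $\tau_i$. Hence $N'$ has a derivative in norm in the direction $h_i$, and this derivative is continuous in $x$. The difference quotients of $N'$ are Lipschitz in the direction, uniformly in $x$ and in the step. The same conclusion therefore holds for every direction. □

We fix such an $N$, and put $S=|N|_2$ and $N_r=r^2N(\cdot/r)$. Thus $N\le\frac S2\|\cdot\|^2$, $|N_r|_2=S$ and $N_r\ge\|\cdot\|^2-r^2$.

A continuous function $g$ is *$\mu$-semiconvex* if $\sigma_g(x,h)\ge-\mu\|h\|^2$ for all $x,h$. On $\mathbb R^n$ this means that $g+\frac\mu2|\cdot|^2$ is convex. There the property passes to finite valued suprema and pointwise limits. By Alexandrov's theorem a semiconvex $F$ on $\mathbb R^n$ is twice differentiable at almost every $u$, in the sense that $R_F(u,z)=\frac12F''(u)[z]+o(|z|^2)$. We need two familiar quantitative facts.

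**Lemma 2.2.** *Given $R,\Lambda,\theta>0$, there is $C$ with the following property. If $F:\mathbb R^n\to\mathbb R$ is $\Lambda$-semiconvex and $|F|\le\Lambda$ on $B_{R+3}$, then $\int_{B_R}\|F''\|\,dm\le C$. Moreover, the compact set of $u\in B_R$ such that*

$$\sigma_F(u,z)\le C|z|^2\qquad(|z|\le1)\tag{2.2}$$

*has measure at least $m(B_R)-\theta$.*

*Proof.* After adding $\frac\Lambda2|\cdot|^2$ we may suppose that $F$ is convex. Then $\Delta F$ is a positive measure, and testing against a cutoff function bounds its mass on $B_{R+2}$. Its absolutely continuous part has density $\operatorname{tr}F''$ [7, §6.4]. This proves the first assertion.

The function $\sigma_F(u,\cdot)$ is nonnegative and convex. Its value at $z$ is therefore at most $2^n$ times its mean over $B_{2|z|}$. Its mean over the sphere of radius $r$ equals

$$\frac2n\int_0^r\frac{\Delta F(B(u,s))}{m(B(u,s))}\,s\,ds.$$

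So for $u\in B_R$ and $|z|\le1$, the quotient $\sigma_F(u,z)/|z|^2$ is bounded by a dimensional constant times the maximal function at $u$ of the restriction of $\Delta F$ to $B_{R+2}$. The weak type inequality of Hardy and Littlewood completes the proof. □

Finally, fix $\beta>\beta_0>5/2$ and put

$$\omega(s)=s\log^\beta(\exp\beta+1/s).$$

The function $\omega$ increases, while $\omega(s)/s$ decreases and tends to infinity as $s\to0$. In particular $\omega(cs)\ge c\,\omega(s)$ for $0<c\le1$. For $A\subset\mathbb R^n$ and $v:A\to Y$ let

$$\|v\|_\omega=\sup_A\|v\|+\sup_{u\ne u'}\frac{\|v(u)-v(u')\|}{\omega(|u-u'|)}.$$

We write $v\in\operatorname{lip}_\omega(A)$ if this is finite and the quotient tends to zero uniformly as $|u-u'|\to0$.

We shall use Whitney's extension operator [17, Chapter VI, §2.2]. If $A$ is closed, it extends $v$ to a map $\bar v$ on $\mathbb R^n$ which is smooth off $A$ and satisfies $\|\bar v\|_\omega\le C\|v\|_\omega$, with $C$ independent of $A$ and $v$. The value $\bar v(u)$ is a convex combination of values of $v$ at points within $C\operatorname{dist}(u,A)$ of $u$. The vector valued estimate follows from the scalar one by applying linear functionals.

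## 3. A parametric variational principle

We shall touch a function from above at all points of a graph at once. The test function may vary from point to point, but a function of $u$ alone is shared by all points.

**Definition 3.1.** A *contact system* for $g:X\to\mathbb R$ is a quadruple $(K,v,F,(\phi_u)_{u\in K})$. Here $K\subset\mathbb R^n$ is compact, $v\in\operatorname{lip}_\omega(K)$, the function $F:\mathbb R^n\to\mathbb R$ is semiconvex, and $u\mapsto\phi_u\in\mathcal T$ is continuous for the seminorm $|\cdot|_2$. We require that, for each $u\in K$,

$$g\le F\circ\pi+\phi_u\ \text{ on }X,\quad\text{with equality at }x_u=(u,v(u)).\tag{3.1}$$

**Proposition 3.1.** *Given $R,\Lambda\ge1$, $0<\varepsilon<1$ and $\theta>0$, there is $C\geq 2$ with the following property. Let $g:X\to\mathbb R$ be continuous, and let each $g(\cdot,y)$ be $\mu$-semiconvex, where $0\le\mu\le\Lambda$. Suppose that $G(u)=\sup_yg(u,y)$ is finite on $\mathbb R^n$ and that $|G|\le\Lambda$ on $B_{R+4}$. Then $g$ has a contact system $(K,v,F,(\psi_u))$ such that*

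1. *$K\subset B_R$ and $m(B_R\setminus K)\le\theta$;*
2. *$F$ is $\mu$-semiconvex, $F\le G+\varepsilon$ on $\mathbb R^n$, and $F\ge G-\varepsilon$ on $B_{R+3}$;*
3. *$\psi_u\ge-\varepsilon$ and $|\psi_u|_2\le\varepsilon$ for $u\in K$;*
4. *$\|v(u)-v(u')\|\le Cs\log^{\beta_0}(1/s)$ whenever $0<s=|u-u'|\le1/C$.*

The proof uses the next lemma to break ties. Its argument is that of [14].

**Lemma 3.2.** *Let $H_1,\dots,H_l$ be continuous functions on $B_R$, and let $\delta,s>0$. There are $b_i\in[0,s\log(4l)]$ such that, outside a set of $u\in B_R$ of measure at most $2m(B_R)\delta/s$, one of the numbers $H_i(u)+b_i$ exceeds all the others by at least $\delta$.*

*Proof.* Take the $b_i$ independent and exponentially distributed with mean $s$. Then

$$\mathbb P(b_i\ge r+\delta)\ge\exp(-\delta/s)\,\mathbb P(b_i\ge r)\qquad(r\in\mathbb R).$$

Fix $u$ and condition on all variables except $b_i$. We find that the probability that $i$ wins by a margin of at least $\delta$ is at least $\exp(-\delta/s)$ times the probability that $i$ wins. Summing over $i$ shows that $u$ is exceptional with probability at most $\delta/s$.

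By Fubini's theorem and Markov's inequality, the exceptional set has the required measure with probability at least $1/2$. On the other hand, $\max b_i>s\log(4l)$ has probability at most $1/4$. □

*Proof of Proposition 3.1.* Put $\nu=2\beta_0/5>1$ and

$$s_j=16^{-j}(j!)^{-2\nu},\qquad\delta_j=j^{-\nu}s_j,\qquad A_j=j^\nu s_j,\qquad r_j^2=j^\nu A_j.$$

Then $A_{j+1}\le\delta_j/16$, and consequently

$$\sum_{i>j}A_i\le\delta_j/15.\tag{3.2}$$

We also have $r_j^2\le16(j+1)^{2\beta_0}\delta_{j+1}$.

The construction starts at an index $j_0$, independent of $g$. We take it so large that

$$\sum_{j\ge j_0}A_j\le\varepsilon,\qquad S\sum_{j\ge j_0}j^{-\nu}\le\varepsilon,\qquad2m(B_R)\sum_{j\ge j_0}j^{-\nu}\le\theta/2.$$

One more requirement on $j_0$ appears below. Starting from $g_{j_0}=g$, we shall define

$$g_{j+1}(u,y)=g_j(u,y)-p_j(y)$$

with continuous $p_j\ge-A_j$. The $\mu$-semiconvex functions $G_j=\sup_yg_j(\cdot,y)$ will satisfy

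$$G_{j+1}\le G_j+A_j\ \text{ on }\mathbb R^n,\qquad G_{j+1}\ge G_j-s_j\ \text{ on }B_{R+3}.\tag{3.3}$$

Suppose $g_j$ has been defined. Then $G_j\le\Lambda+1$ on $B_{R+4}$ and $G_j\ge-\Lambda-1$ on $B_{R+3}$. Let $a,u\in B_{R+3}$ with $0<|u-a|\le1$, and let $g_j(a,y)\ge G_j(a)-1$. Compare the slopes of the convex function $g_j(\cdot,y)+\frac\mu2|\cdot-a|^2$ between the points $a-(u-a)/|u-a|$, $a$ and $u$. This gives

$$g_j(u,y)\ge g_j(a,y)-7\Lambda|u-a|.$$

It follows also that $|G_j(u)-G_j(a)|\le7\Lambda|u-a|$.

Take an $s_j/(21\Lambda)$-net $a_1,\dots,a_l$ of $B_{R+3}$ with $l=O(s_j^{-n})$. Choose $y_i$ with $g_j(a_i,y_i)\ge G_j(a_i)-s_j/3$. Then

$$\max_ig_j(u,y_i)\ge G_j(u)-s_j\qquad(u\in B_{R+3}).\tag{3.4}$$

Since $\log l=O(j\log j)$, we may assume that $j_0$ is so large that $s_j\log(4l)\le A_j$.

Apply Lemma 3.2, with $\delta=\delta_j$ and $s=s_j$, to the semiconvex functions

$$H_i(u)=\sup_y\big(g_j(u,y)-j^{-\nu}N_{r_j}(y-y_i)\big).$$

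With the resulting numbers $b_i\in[0,A_j]$, put

$$p_{j,i}(y)=j^{-\nu}N_{r_j}(y-y_i)-b_i,\qquad p_j=\min_ip_{j,i}.$$

Then $G_{j+1}=\max_i(H_i+b_i)$, and (3.3) follows from (3.4). Let $K_j$ be the compact set of $u\in B_R$ at which one index $i_j(u)$ wins by at least $\delta_j$. The function $i_j$ is locally constant on $K_j$, and $m(B_R\setminus K_j)\le2m(B_R)j^{-\nu}$. This completes the induction.

By (3.3), $F=\lim G_j$ exists in $[-\infty,\infty)$ and is finite on $B_{R+3}$. It is finite everywhere, because $G_j(u)\ge2G_j(0)-G_j(-u)-\mu|u|^2$. Thus $F$ satisfies (2). By Lemma 2.2 there is a compact $K\subset\bigcap_jK_j$ which satisfies (1), and on which (2.2) holds with a constant $C_1$ independent of $g$.

For $u\in K$ consider the nonempty closed sets

$$Z_j(u)=\{y:\ g_{j+1}(u,y)\ge G_{j+1}(u)-\delta_j/2\}.$$

Let $y\in Z_j(u)$. The minimum defining $p_j(y)$ is attained at $i=i_j(u)$, since otherwise $g_{j+1}(u,y)\le G_{j+1}(u)-\delta_j$. For this $i$,

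$$j^{-\nu}N_{r_j}(y-y_i)=g_j(u,y)-g_{j+1}(u,y)+b_i\le s_j+\delta_j+A_j\le3A_j.$$

Hence $\|y-y_i\|\le2r_j$, and $\operatorname{diam}Z_j(u)\le4r_j$. If $y\in Z_{j+1}(u)$, then $g_{j+1}(u,y)\ge G_{j+1}(u)-3A_{j+1}$, so $y\in Z_j(u)$. The sets $Z_j(u)$ therefore decrease to a single point $v(u)$.

Define $\psi_u(z,y)=\sum_jp_{j,i_j(u)}(y)$. The centres of the terms converge to $v(u)$, so $\psi_u\in\mathcal T$, and (3) holds. The map $u\mapsto\psi_u$ is continuous for $|\cdot|_2$ because each $i_j$ is locally constant. Moreover

$$g-\psi_u\le\lim_jg_j\le F\circ\pi.$$

Both inequalities are equalities at $(u,v(u))$, since $v(u)$ lies in every $Z_j(u)$. This proves (3.1).

It remains to prove (4), which also gives $v\in\operatorname{lip}_\omega(K)$. Let $u,u'\in K$ with $s=|u-u'|\le1$. The function $k=\lim_jg_j(\cdot,v(u'))$ is $\mu$-semiconvex, lies below $F$, and equals $F$ at $u'$. With $C_2=C_1+\Lambda$ we obtain

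$$k(u)\ge2F(u')-F(2u'-u)-\Lambda s^2\ge F(u)-C_2s^2.$$

For small $s$ choose $j\ge j_0$ with $\delta_{j+1}<4C_2s^2\le\delta_j$. By (3.2) and (3.3),

$$g_{j+1}(u,v(u'))\ge k(u)-\frac{\delta_j}{15}\ge G_{j+1}(u)-\frac{\delta_j}4-\frac{2\delta_j}{15}.$$

Thus $v(u')\in Z_j(u)$, and

$$\|v(u)-v(u')\|\le4r_j\le32\sqrt{C_2}\,(j+1)^{\beta_0}s.$$

Since $s\le4^{-j}$, we have $j+1\le2\log(1/s)$, and (4) follows. □

## 4. Lowering the Hessian

Suppose a convex function lies below a second order majorant and falls noticeably short of it in one direction. We show that, on a definite proportion of a small ball, the test function can then be replaced by others with a smaller second derivative in that direction. The increase in the remaining directions is small compared with the gain.

**Proposition 4.1.** *Given a unit vector $e\in X$ and numbers $0<\varepsilon<1$ and $M,\Lambda\ge1$, there is $\gamma\in(0,1)$ with the following property.*

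*Let $f$ be continuous, convex, and Fréchet differentiable at $x=(a,y_0)$. Let $\phi\in\mathcal T$ with $|\phi|_+\le\Lambda$. Let $F$ be semiconvex on $\mathbb R^n$ and twice differentiable at $a$, with $\|F''(a)\|\le\Lambda$. Suppose that*

$$R_f(x,h)\le R_F(a,\pi h)+R_\phi(x,h)+\gamma\|h\|^2\qquad(h\in X),\tag{4.1}$$

$$\liminf_{t\downarrow0}2t^{-2}R_f(x,te)<F''(a)[\pi e]+\phi''(x)[e]-\varepsilon.\tag{4.2}$$

*Then for each $\theta>0$ there is $c\in(0,1)$ such that, for arbitrarily small $t>0$, there are an open set $O\subset Q=B(a,3t)$ and a contact system $(K,v,\tilde F,(\phi+\psi_u))$ for $f$ satisfying*

1. *$K\subset O$, $m(K)\ge\gamma m(Q)$, $m(O\setminus K)\le\theta m(Q)$, and $\operatorname{dist}(K,\mathbb R^n\setminus O)\ge ct$;*
2. *$\sup_K\|v-y_0\|\le3t$ and $\|v-y_0\|_\omega\le\theta$;*
3. *$\tilde F$ is $(|\phi|_++1)$-semiconvex, $\tilde F\le F+t^2$ everywhere, $\tilde F\ge F+ct^2$ on $K$, and $\tilde F\le F-ct^2$ off $O$;*
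4. *$|\psi_u|_+\le1/M$ and $\psi_u''(x_u)[e]+M|\psi_u|_+\le-\gamma$ for all $u\in K$.*

*Proof.* We first fix the constants. Choose $\ell\in X^*$ with $\|\ell\|=\ell(e)=1$, and put

$$\rho=\Big(\frac{\varepsilon}{16\Lambda}\Big)^{1/2},\qquad P(h)=(\ell(h)-1)^2+N\Big(\frac4\rho\big(h-\ell(h)e\big)\Big),$$

$$\alpha=\frac{3+2M|P|_2}{\rho^2},\qquad b=\exp(-\alpha P).$$

By (2.1), $b\in\mathcal T$. Choose $\kappa>0$ with

$$\kappa\le\varepsilon/16,\qquad\kappa|b|_2\le1/2,\qquad\kappa\alpha|P|_2\le1/(4M).$$

Since $P(0)=1$ and $\exp\alpha>2$, there is $\lambda\in(0,1)$ such that

$$\kappa b(z,0)-(\Lambda+S)|z|^2\ge2\kappa\exp(-2\alpha)\qquad(z\in B_\lambda).\tag{4.3}$$

Finally take $\gamma>0$ with

$$2\gamma\le(\lambda/3)^n,\qquad4(M+1)(2S+1)\gamma\le\kappa\exp(-3\alpha).$$

We may assume that $\theta\le\gamma$.

Put

$$f_t(h)=t^{-2}R_f(x,th),\qquad\phi_t(h)=t^{-2}R_\phi(x,th),\qquad F_t(z)=t^{-2}R_F(a,tz),$$

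and let $W=F_t\circ\pi+\phi_t-f_t$. By (4.1), $W\ge-\gamma\|\cdot\|^2$. By (4.2), $W(e)\ge\varepsilon/2$ along a sequence $t\downarrow0$. We consider only small members of this sequence.

The functions $F_t$ converge to $\frac12F''(a)$ uniformly on bounded sets, and $f_t$ is convex. Hence, uniformly for $\|k\|\le\rho$,

$$W(e+k)\ge\tfrac12W(e)+\tfrac12W(e+2k)-\Lambda\rho^2-o(1)\ge\frac\varepsilon4-2\gamma-\frac\varepsilon{16}-o(1).$$

So $W\ge\varepsilon/8$ on $B(e,\rho)$ for small $t$.

Consider the $(|\phi|_++1)$-semiconvex function

$$g=f_t-\phi_t-2\gamma N+\kappa b-\kappa\exp(-2\alpha).$$

Since $\|h\|^2\le N(h)+1$, we have

$$g-F_t\circ\pi=-W-2\gamma N+\kappa b-\kappa\exp(-2\alpha)\le\gamma+\kappa b-\kappa\exp(-2\alpha).\tag{4.4}$$

The left side is less than $-2\gamma$ both where $P>3$ and on $B(e,\rho)$. If $P(h)\le3$, then $\|h-\ell(h)e\|\le\rho/2$ and $\|h\|<3$. It follows that

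$$g(h)-F_t(\pi h)\ge-2\gamma\quad\Longrightarrow\quad P(h)\le3,\quad\|h\|<3,\quad|\ell(h)-1|\ge\rho/2.\tag{4.5}$$

Let $G(z)=\sup_yg(z,y)$. By (4.4) and (4.5), $G\le F_t+\gamma+\kappa$ everywhere, and $G\le F_t-2\gamma$ for $|z|\ge3$. Since $f_t\ge0$, we have $W(z,0)\le\Lambda|z|^2+o(1)$ on $B_7$. Therefore

$$G(z)-F_t(z)\ge\kappa b(z,0)-\kappa\exp(-2\alpha)-(\Lambda+S)|z|^2-o(1)\qquad(z\in B_7).$$

Thus $G$ is bounded on $B_7$ independently of $t$. By (4.3), $G\ge F_t+3\gamma$ on $B_\lambda$.

Apply Proposition 3.1 to $g$, with $R=3$, with $\gamma$ in place of $\varepsilon$, and with $\theta m(B_3)/2$ in place of $\theta$. We obtain a contact system $(K^*,v^*,F^*,(\chi_z))$, and the constant $C$ does not depend on $t$. The function $D=F^*-F_t$ satisfies

$$D\le1\ \text{ on }\mathbb R^n,\qquad D\le-\gamma\ \text{ for }|z|\ge3,\qquad D\ge2\gamma\ \text{ on }B_\lambda.$$

Both $F^*$ and $F_t$ are semiconvex and bounded on $B_6$, uniformly in $t$. So $D$ has a Lipschitz constant $L$ on $B_4$ which is independent of $t$.

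Divide $(0,\gamma)$ into $\lceil2/\theta\rceil$ intervals of equal length $2\delta$. One of them, say $(s-\delta,s+\delta)$, has a preimage under $D$ of measure at most $\theta m(B_3)/2$. Put

$$O_0=\{D>s-\delta\},\qquad K_0=K^*\cap\{D\ge s+\delta\}.$$

Then $B_\lambda\subset O_0\subset B_3$ and $m(O_0\setminus K_0)\le\theta m(B_3)$. Hence $m(K_0)\ge\gamma m(B_3)$. The distance from $K_0$ to the complement of $O_0$ is at least $\min(1,2\delta/L)$. We take $c=\min(\delta,2\delta/L)$.

For $z\in K_0$ let $h_z=(z,v^*(z))$. Then

$$g(h_z)-F_t(z)=D(z)+\chi_z(h_z)\ge-\gamma,$$

so (4.5) applies to $h_z$. Write $\tau=P(h_z)\in[0,3]$.

We now truncate the barrier at the level $\tau$. The function

$$\vartheta(r)=\exp(-\alpha|r|)+\alpha(|r|-r)$$

is convex and $C^2$. It satisfies $-2\alpha\le\vartheta'\le0$ and $\vartheta(r)\le\exp(-\alpha r)$, with equality for $r\ge0$. Define

$$\Psi_z=2\gamma N+\chi_z-\kappa\exp(-\alpha\tau)\,\vartheta(P-\tau)+\kappa\exp(-2\alpha)+s.$$

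By (2.1), $\Psi_z\in\mathcal T$, and it depends continuously on $z$ for $|\cdot|_2$. The truncated barrier lies below $b$ and equals $b$ at $h_z$. Hence

$$f_t\le(F^*-s)\circ\pi+\phi_t+\Psi_z,\quad\text{with equality at }h_z.\tag{4.6}$$

The convexity of $\vartheta$ and the bound on $\vartheta'$ give

$$|\Psi_z|_+\le2\kappa\alpha\exp(-\alpha\tau)|P|_2+(2S+1)\gamma\le1/M.$$

We have $P''(h_z)[e]=2$, and $|\langle P'(h_z),e\rangle|=2|\ell(h_z)-1|\ge\rho$. Therefore

$$\Psi_z''(h_z)[e]\le-\kappa\alpha\exp(-\alpha\tau)(\alpha\rho^2-2)+(2S+1)\gamma.$$

By the choice of $\alpha$ and $\gamma$,

$$\Psi_z''(h_z)[e]+M|\Psi_z|_+\le-\kappa\alpha\exp(-3\alpha)+(M+1)(2S+1)\gamma\le-\gamma.$$

To return to the original scale, put $O=a+tO_0$, $K=a+tK_0$, and

$$v(a+tz)=y_0+tv^*(z),\qquad\tilde F(a+tz)=F(a)+t\langle F'(a),z\rangle+t^2(F^*(z)-s).$$

Let $\psi_{a+tz}$ be the sum of $t^2\Psi_z((\cdot-x)/t)$ and the first order Taylor polynomial of $f-F\circ\pi-\phi$ at $x$. Then (4.6) becomes (3.1). Since $(\tilde F-F)(a+tz)=t^2(D(z)-s)$, we have (1), (3) and (4).

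Finally, $\|v^*\|<3$ on $K_0$. Together with Proposition 3.1(4), this shows that for $u,u'\in K$ and $r=|u-u'|$,

$$\|v(u)-v(u')\|\le C'r\log^{\beta_0}(3+t/r),$$

with $C'$ independent of $t$. Here $r\le6t$ and $\beta_0<\beta$. So (2) holds when $t$ is small. □

## 5. Alexandrov's theorem on graphs

We come to the main result. Recall that $\omega(s)\sim s\log^\beta(1/s)$ as $s\to0$, where $\beta>5/2$ is arbitrary.

**Theorem 5.1.** *Let $f$ be a continuous convex function on a separable 2-smooth Banach space $X=\mathbb R^n\times Y$. Let $\bar v:\mathbb R^n\to Y$ be locally Lipschitz, and let $\varepsilon>0$. Then there is $v:\mathbb R^n\to Y$ with $\|v-\bar v\|_\omega<\varepsilon$ such that $(u,v(u))\in D_f^2$ for almost every $u\in\mathbb R^n$.*

*Proof.* We first establish the following claim. Let $O\subset\mathbb R^n$ be bounded and open, let $\bar v$ be locally Lipschitz on $O$, and let $\varepsilon>0$. Then there are a compact $K\subset O$ and a map $w:\mathbb R^n\to Y$, supported in $O$ and smooth off $K$, such that

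$$m(O\setminus K)<\varepsilon,\qquad\|w\|_\omega<\varepsilon,\qquad(u,\bar v(u)+w(u))\in D_f^2\quad(u\in K).$$

Choose a finite union $A\subset O$ of closed dyadic cubes with $m(O\setminus A)<\varepsilon/3$. The map $\bar v$ is Lipschitz on $A$. Subdivide $A$ into dyadic cubes of small side $s$, and shrink each about its centre by a factor $1-\theta$. Here $\theta>0$ is fixed, independently of $s$, so that the measure lost is less than $\varepsilon/3$.

For each shrunken cube $Q$, with centre $a$, Lemma 5.2 below gives a compact $K_Q\subset Q$ and a map $v_Q:K_Q\to Y$ with graph in $D_f^2$ and $\|v_Q-\bar v(a)\|_\omega<s$. We can arrange that $\sum_Qm(Q\setminus K_Q)<\varepsilon/3$. Let $K=\bigcup K_Q$. Put $w=v_Q-\bar v$ on $K_Q$, and $w=0$ off $O$.

We have $\sup\|w\|=O(s)$. The sets $K_Q$ are at distance at least $\theta s/2$ from each other and from the complement of $O$. Since $r/\omega(r)\to0$ as $r\to0$, it follows that $\|w\|_\omega\to0$ as $s\to0$. The Whitney extension of $w$ vanishes near the complement of $O$, and it proves the claim.

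Now apply the claim successively. At step $k$ use the tolerance $2^{-k}\varepsilon$, the map $\bar v+w_1+\dots+w_{k-1}$, and the open set

$$O_k=\{|u|<k\}\setminus(K_1\cup\dots\cup K_{k-1}).$$

This gives $K_k$ and $w_k$. The union of the sets $K_k$ has full measure, and $w_j=0$ on $K_k$ for $j>k$. Hence $v=\bar v+\sum w_k$ is as required. □

The substance of the theorem lies in the local statement which we have just used.

**Lemma 5.2.** *Let $f$ and $X$ be as in Theorem 5.1, and let $R\ge1$, $y_0\in Y$ and $\varepsilon>0$. There are a compact $K\subset B_R$ with $m(B_R\setminus K)<\varepsilon$ and a map $v:K\to Y$ with $\|v-y_0\|_\omega<\varepsilon$ whose graph lies in $D_f^2$.*

*Proof.* We may suppose that $y_0=0$ and that $\varepsilon<\min(1,m(B_R))$. The subgradients of $f$ are bounded near the compact set $B_R\times\{0\}$. So for large $L$, the infimal convolution of $f$ with $L\|\cdot\|$ agrees with $f$ near this set. After decreasing $\varepsilon$, we may therefore assume that $f$ is $L$-Lipschitz on $X$.

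*Step 1. The first contact system.* For $0<\rho\le1/L$ put $g(u,y)=f(u,y)-N(y/\rho)$. This is convex in $u$, and

$$g(u,y)\le f(u,0)+1+\|y\|/\rho-\|y\|^2/\rho^2.$$

So $f(u,0)\le\sup_yg(u,y)\le f(u,0)+2$.

Apply Proposition 3.1 with $1/2$ in place of $\varepsilon$, and with $\theta=\varepsilon/3$. Its constant $C$ can be taken independent of $\rho$. The resulting map $v_0$ satisfies $g(u,v_0(u))\ge f(u,0)-1$, whence $\|v_0\|\le2\rho$. In view of Proposition 3.1(4), we have $\|v_0\|_\omega\le\varepsilon/3$ when $\rho$ is small.

Adding $N(y/\rho)$ to the test functions gives a contact system $\mathcal S_0=(K_0,v_0,F_0,(\phi^0_u))$ for $f$, with $F_0$ convex. Put

$$\eta_0=\varepsilon/6,\qquad\Lambda=2+\max_{u\in K_0}|\phi_u^0|_+.$$

By Lemma 2.2 there is $C_0\ge\Lambda m(B_R)+1$ such that

$$\int_{B_R}\|F''\|\,dm\le C_0\quad\text{whenever $F$ is $\Lambda$-semiconvex and }\sup|F-F_0|\le1.\tag{5.1}$$

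*Step 2. Successive minimization.* From now on, a *system* means a contact system for $f$ in which $F$ is $\Lambda$-semiconvex. For systems $\mathcal S$ and $\hat{\mathcal S}$ with $\hat K\subset K$, let $d(\hat{\mathcal S},\mathcal S)$ be the largest of the four numbers

$$m(K\setminus\hat K),\qquad\|\hat v-v\|_\omega,\qquad\sup_{\mathbb R^n}|\hat F-F|,\qquad\max_{u\in\hat K}|\hat\phi_u-\phi_u|_+.\tag{5.2}$$

The second is computed on $\hat K$. Each of the four satisfies the triangle inequality.

Let $(e_k)_{k\ge1}$ be a sequence of unit vectors in which every member of some dense subset of the unit sphere occurs infinitely often. We construct systems $\mathcal S_k=(K_k,v_k,F_k,(\phi^k_u))$ and numbers $0<\eta_k<\eta_{k-1}/3$.

Given $\mathcal S_{k-1}$ and $\eta_{k-1}$, let $\mathcal C_k$ be the set of systems $\mathcal S$ with $K\subset K_{k-1}$ and $d(\mathcal S,\mathcal S_{k-1})<\eta_{k-1}$. All such systems satisfy $\sup|F-F_0|\le1$ and $|\phi_u|_+\le\Lambda-1$. Put

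$$M_k=2^{k+2}C_0/\eta_{k-1},\qquad\Lambda_k=\Lambda+2^kC_0,$$

and define on $\mathcal C_k$ the functional

$$J_k(\mathcal S)=\int_K\Big(\phi_u''(x_u)[e_k]+M_k|\phi_u-\phi_u^{k-1}|_+\Big)\,du.$$

The integrand is continuous.

By (3.1) and the convexity of $f$, we have $0\le\sigma_F(u,\pi h)+\sigma_{\phi_u}(x_u,h)$. Hence $\phi_u''(x_u)[e_k]\ge-\|F''(u)\|$ almost everywhere on $K$. By (5.1),

$$J_k(\mathcal S)\ge-C_0+M_k\int_K|\phi_u-\phi_u^{k-1}|_+\,du.\tag{5.3}$$

On the other hand $\mathcal S_{k-1}\in\mathcal C_k$, so $\inf J_k\le C_0-1$.

Let $\gamma_k$ be given by Proposition 4.1 for the data $e_k,2^{-k},M_k,\Lambda_k$, and put $\Gamma_k=2^{-k-2}\gamma_k^2$. Choose $\mathcal S_k\in\mathcal C_k$ with

$$J_k(\mathcal S_k)<\inf_{\mathcal C_k}J_k+\Gamma_k.\tag{5.4}$$

By (5.3) and Chebyshev's inequality,

$$m\{u\in K_k:\ |\phi_u^k-\phi_u^{k-1}|_+>\eta_{k-1}/2\}\le2^{-k}.\tag{5.5}$$

Now choose $0<\eta_k\le\gamma_k$ so small that two conditions hold. The first is

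$$d(\mathcal S_k,\mathcal S_{k-1})+3\eta_k<\eta_{k-1}.\tag{5.6}$$

The second is that

$$\int_K\Big((\phi_u^k)''(u,v(u))[e_k]+M_k|\phi_u^k-\phi_u^{k-1}|_++2(1+M_k)\eta_k\Big)du\le J_k(\mathcal S_k)+\Gamma_k\tag{5.7}$$

whenever $K\subset K_k$ is compact, $m(K_k\setminus K)\le3\eta_k$, and $v:K\to Y$ is continuous with $\sup_K\|v-v_k\|\le3\eta_k$. This is possible because $(u,x)\mapsto(\phi^k_u)''(x)[e_k]$ is jointly continuous and the graph of $v_k$ is compact.

*Step 3. The limit.* For $j\ge k$ we have $d(\mathcal S_j,\mathcal S_k)\le2\eta_k$. Hence $F_j$ converges uniformly to a $\Lambda$-semiconvex function $F$, to which (5.1) applies. On $K_\infty=\bigcap K_j$, the maps $v_j$ converge to a map $v$. Both $m(B_R\setminus K_\infty)$ and $\|v\|_\omega$ are at most $2\varepsilon/3$. Since every $v_k$ belongs to $\operatorname{lip}_\omega(K_k)$, the same estimate also gives

$$\|v_j(u)-v_j(u')\|=o\big(\omega(|u-u'|)\big)\quad\text{as }|u-u'|\to0,\text{ uniformly in }j\text{ and in }u,u'\in K_j.\tag{5.8}$$

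Let $u\in K_\infty$ be a point at which $F$ is twice differentiable. Write $x=(u,v(u))$, $x_j=(u,v_j(u))$ and $\xi_j=(\phi_u^j)'(x_j)$. For $j\ge k$ we have $|\phi^j_u-\phi^k_u|_+\le2\eta_k$, so (3.1) yields

$$f(x_j+h)-f(x_j)\le F_j(u+\pi h)-F_j(u)+\langle\xi_j,h\rangle+R_{\phi_u^k}(x_j,h)+\eta_k\|h\|^2.$$

Taking $\|h\|\le1$ shows that $(\xi_j)$ is bounded. We pass to the limit using a weak$^*$ cluster point of this sequence. The limiting right side vanishes at $h=0$ and is Fréchet differentiable there. Since $f$ is convex, it follows that $f$ is Fréchet differentiable at $x$, and that for all $k$ and $h$,

$$0\le R_f(x,h)\le R_F(u,\pi h)+R_{\phi_u^k}(x,h)+\eta_k\|h\|^2.\tag{5.9}$$

For such a point $u$ define the quadratic forms

$$q_k[h]=F''(u)[\pi h]+(\phi_u^k)''(x)[h].$$

*Step 4. The estimate from below.* Fix $k\geq1$. We claim that

$$\liminf_{t\downarrow0}2t^{-2}R_f(x,te_k)\ge q_k[e_k]-2^{-k}\tag{5.10}$$

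for all $u\in K_\infty$ outside a set of outer measure at most $3\cdot2^{-k}$.

Let $E$ be the set of density points $a\in K_\infty$ of $K_\infty$ at which $F$ is twice differentiable, (5.10) fails, and

$$\|F''(a)\|\le\Lambda_k,\qquad|\phi_a^k-\phi_a^{k-1}|_+\le\eta_{k-1}/2.$$

By (5.1) and (5.5), it suffices to show that $E$ has outer measure at most $2^{-k}$. Suppose it does not. We shall construct a system contradicting (5.4).

Fix $\theta>0$ with $12\theta\le\eta_k$ and $\theta m(B_{R+1})\le\eta_k$. By (5.9), Proposition 4.1 applies at $(a,v(a))$ for each $a\in E$, with $\phi=\phi_a^k$. It yields a constant $c$ and arbitrarily small balls $Q=B(a,3t)$. We keep only those so small that:

- (a) $m(Q\setminus K_\infty)\le\gamma_km(Q)/2$;
- (b) $|\phi_u^k-\phi_a^k|_2\le\eta_k$ and $|\phi_u^{k-1}-\phi_a^{k-1}|_2\le\eta_k$ for $u\in K_k\cap Q$;
- (c) $\|v_j(u)-v_j(u')\|\le c\theta\,\omega(|u-u'|)$ for all $j$ and all $u,u'\in K_j\cap Q$;
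- (d) $3t\le1$, $\omega(t)\le1$, $2t^2\le\eta_k$ and $4t\le c\theta\,\omega(t)$.

Condition (c) can be met by (5.8).

By Vitali's covering theorem, there are finitely many disjoint balls $Q_i=B(a_i,3t_i)$ of this kind with total measure at least $2^{-k}$. Denote the associated constants, open sets and contact systems by $c_i$, $O_i$ and

$$\big(\tilde K_i,\tilde v_i,\tilde F_i,(\phi^k_{a_i}+\psi_u^i)\big).$$

Choose $j\ge k$ so large that $\sup|F_j-F|<c_it_i^2$ and $\|v_j(a_i)-v(a_i)\|\le t_i$ for every $i$.

We paste these systems into $\mathcal S_j$. Put

$$\hat F=\max\Big(F_j,\max_i\tilde F_i\Big),\qquad\hat K=\Big(K_j\setminus\bigcup_iO_i\Big)\cup\bigcup_i(K_j\cap\tilde K_i).$$

On the first piece of $\hat K$ let $\hat v=v_j$ and $\hat\phi_u=\phi_u^j$. On $K_j\cap\tilde K_i$ let $\hat v=\tilde v_i$ and $\hat\phi_u=\phi_{a_i}^k+\psi_u^i$.

The pieces are compact and disjoint. The function $\hat F$ is $\Lambda$-semiconvex and majorizes $F_j$ and every $\tilde F_i$. By Proposition 4.1(3), it equals $F_j$ on the first piece and $\tilde F_i$ on $\tilde K_i$. Hence $\hat{\mathcal S}=(\hat K,\hat v,\hat F,(\hat\phi_u))$ is a system.

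We check that $\hat{\mathcal S}\in\mathcal C_k$. First,

$$m(K_j\setminus\hat K)\le\theta\sum_im(Q_i)\le\eta_k,\qquad0\le\hat F-F_j\le2\max_it_i^2\le\eta_k.$$

Next, let $u\in K_j\cap\tilde K_i$. Proposition 4.1(2), together with (c) and (d), gives

$$\|\hat v(u)-v_j(u)\|\le3t_i+t_i+c_i\theta\,\omega(3t_i)\le4\theta\,\omega(c_it_i).$$

Such a point is at distance at least $c_it_i$ from all other pieces. So the $\omega$-difference quotients of $\hat v-v_j$ are at most $8\theta$ between different pieces. Within one piece they are at most $2\theta$. Thus $\|\hat v-v_j\|_\omega\le12\theta\le\eta_k$.

It follows that the first three numbers in (5.2) are at most $3\eta_k$ for the pair $(\hat{\mathcal S},\mathcal S_k)$. By (5.6), they are less than $\eta_{k-1}$ for the pair $(\hat{\mathcal S},\mathcal S_{k-1})$. Condition (5.6) also gives $|\hat\phi_u-\phi_u^{k-1}|_+<\eta_{k-1}$ on the first piece. On the other pieces, (b) and Proposition 4.1(4) give

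$$|\hat\phi_u-\phi_u^{k-1}|_+\le\frac1{M_k}+\frac{\eta_{k-1}}2+\eta_k\le\Big(\frac18+\frac12+\frac13\Big)\eta_{k-1}<\eta_{k-1}.$$

So $\hat{\mathcal S}\in\mathcal C_k$.

Finally we estimate $J_k(\hat{\mathcal S})$. On the first piece $|\hat\phi_u-\phi_u^k|_+\le2\eta_k$, so its integrand is at most the integrand of (5.7), taken with $\hat K$ and $\hat v$. On the other pieces it is smaller than that integrand by at least $\gamma_k$, by (b) and Proposition 4.1(4). By (a) and Proposition 4.1(1), these pieces have total measure at least $2^{-k-1}\gamma_k$. Therefore

$$J_k(\hat{\mathcal S})\le J_k(\mathcal S_k)+\Gamma_k-2\Gamma_k<\inf_{\mathcal C_k}J_k.$$

This contradiction proves the claim.

*Step 5. Conclusion.* By the Borel–Cantelli lemma, almost every $u\in K_\infty$ satisfies (5.9) for all $k$ and (5.10) for all large $k$. Fix such a point and put $\Delta_t(h)=2t^{-2}R_f(x,th)$. By (5.9),

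$$0\le\limsup_{t\downarrow0}\Delta_t(h)\le q_k[h]+2\eta_k\|h\|^2.\tag{5.11}$$

Also $q_{k+1}\le q_k+\eta_k\|\cdot\|^2$, and $\sum\eta_k<\infty$. So $q_k$ converges pointwise to a bounded nonnegative quadratic form $q$.

By (5.10) and (5.11), $\Delta_t(e)\to q[e]$ as $t\downarrow0$ for every $e$ which occurs infinitely often in $(e_k)$. By (5.9), the convex functions $\Delta_t$ are uniformly bounded on the ball of radius 2 for small $t$. They are therefore equi-Lipschitz on the unit ball. The convergence thus extends to all unit vectors, and by homogeneity to all of $X$.

Hence $x\in D_f^2$. Any sufficiently large compact set of such points $u$ serves as $K$. □

On $\ell_p$ the expansion can be made uniform. The use of Pitt's theorem for this purpose is due to Wang [18].

**Corollary 5.3.** *If $X=\ell_p$ with $2<p<\infty$, then the map $v$ in Theorem 5.1 may be chosen so that $f$ is strongly second order differentiable at $(u,v(u))$ for almost every $u$.*

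*Proof.* Give $Y$ the norm of $\ell_p$. The function

$$N(u,y)=|u|^2+(1+\|y\|_p^p)^{2/p}-1$$

has the properties in Lemma 2.1 and is twice continuously Fréchet differentiable. All operations which we performed on test functions preserve this smoothness. We may therefore repeat the proof with $\mathcal T\cap C^2(X)$ in place of $\mathcal T$. At the points of Step 5, (5.9) then gives, for every $k$,

$$2R_f(x,h)\le q_k[h]+2\eta_k\|h\|^2+o(\|h\|^2).\tag{5.12}$$

By Pitt's theorem [1], every bounded operator from $\ell_p$ to its dual is compact. So bounded quadratic forms on $X$ are weakly sequentially continuous. By reflexivity, it suffices to show that $\Delta_{t_i}(h+z_i)\to q[h]$ whenever $t_i\downarrow0$ and $z_i\to0$ weakly.

From (5.12) we get $\Delta_{t_i}(\lambda z_i)\to0$ for each real $\lambda$. For $0<s<1$, convexity gives

$$\Delta_{t_i}(h+z_i)\le s\Delta_{t_i}\Big(\frac hs\Big)+(1-s)\Delta_{t_i}\Big(\frac{z_i}{1-s}\Big),$$

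$$\Delta_{t_i}(sh)\le s\Delta_{t_i}(h+z_i)+(1-s)\Delta_{t_i}\Big(\frac{-sz_i}{1-s}\Big).$$

All cluster points of $\Delta_{t_i}(h+z_i)$ thus lie between $sq[h]$ and $q[h]/s$. Now let $s\to1$. □

*Remarks.* (1) Theorem 5.1 applies to all continuous convex integral functionals on separable $L_p$ and $W^{k,p}$ spaces with $2\le p<\infty$. The integrand may have a vector argument and may depend on derivatives.

(2) Among separable spaces, 2-smoothness is necessary for Theorem 5.1, by [18, Theorem 1.1]. Separability cannot simply be omitted, by [3, §3, Example 2].

## 6. The modulus of continuity

We show that a power of the logarithm cannot be avoided, even if only Lipschitz smoothness is asked for. No assumption of separability or smoothness is made in this section.

**Theorem 6.1.** *Let $X=\mathbb R^n\times Y$, where $n\ge1$ and $Y$ is an infinite dimensional Banach space. There is a continuous convex function $f$ on $X$ with the following property. If $v:\mathbb R^n\to Y$ has modulus of continuity $O(s\log^\beta(1/s))$ on bounded sets for some $\beta<1/4$, then $(u,v(u))\notin L_f$ for almost every $u$.*

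*Proof.* Norm $X$ so that the functional $\ell(u,y)=u_1$ has norm one. Split the positive integers into consecutive blocks $I_1,I_2,\dots$, where $I_k$ has $16^k$ elements.

By Dvoretzky's theorem [6], $X^*$ contains 2-isomorphic copies of Euclidean spaces of every finite dimension. So there are unit functionals $e_i^*$ with

$$\sum_{i\in I_k}e_i^*(x)^2\le4\|x\|^2\qquad(x\in X,\ k\ge1).\tag{6.1}$$

Put $\delta_1=1$, and for $i\in I_k$ let

$$\alpha_i=2^{-k},\qquad\eta_i=4^{-k}k^{-2},\qquad\delta_{i+1}=32^{-k}\delta_i,\qquad w_i=e_i^*+\alpha_i\ell.$$

Then $1/2\le\|w_i\|\le3/2$. Let $\zeta$ be the piecewise affine function which interpolates $r^2$ at the integers. Define

$$f(x)=\sum_i\eta_i\delta_i^2\,\zeta\big(w_i(x)/\delta_i\big).$$

We have $0\le\zeta(r)\le r^2+1/4$, and (6.1) gives $\sum_{i\in I_k}\eta_iw_i(x)^2\le4k^{-2}\|x\|^2$. Thus $f$ is convex and $0\le f\le C(1+\|\cdot\|^2)$ with an absolute constant $C$. In particular $f$ is continuous.

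We first show that every $x\in L_f$ belongs, for some $c\in(0,1)$, to the closed set

$$A_c=\{x:\ \operatorname{dist}(w_i(x),\delta_i\mathbb Z)\ge c\eta_i\delta_i\ \text{ for all }i\}.$$

Suppose the defining inequality fails for some $i$. Choose $h$ with $w_i(h)=2c\eta_i\delta_i$ and $\|h\|\le6c\eta_i\delta_i\le6c$. The slope of $\zeta$ jumps by 2 at each integer, and all terms of $f$ are convex. Hence

$$\sigma_f(x,h)\ge2c\eta_i^2\delta_i^2\ge\|h\|^2/(18c).$$

For $x\in L_f$ this is impossible when $c$ is small.

Now let $\gamma(t)$ be the point of the graph above $(t,u_2,\dots,u_n)$, so that $\ell(\gamma(t))=t$. By Fubini's theorem it suffices to show that $\gamma^{-1}(A_c)$ is null. We treat the set $T=[0,1]\cap\gamma^{-1}(A_c)$; other unit intervals are handled in the same way. Suppose that $m(T)>0$.

The numbers $\lambda_i=2\delta_i/\alpha_i$ are decreasing powers of 2. For large $i$, let $\mathcal P_i$ be the partition of $[0,1]$ into intervals of length $\lambda_i$. Let $\lambda_k^*=\lambda_i$, where $i$ is the first index of $I_{k+1}$. Then $\log(1/\lambda_k^*)=O(k16^k)$. Since $\beta<1/4$, there is $b\in(1,2)$ such that, for large $k$ and $t,t'\in[0,1]$,

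$$\|\gamma(t)-\gamma(t')\|\le b^ks\qquad\text{whenever }|t-t'|\le s\text{ and }s\ge\lambda_k^*.\tag{6.2}$$

Fix a large $k$. For $i\in I_k$, let $a_i(t)$ be the difference quotient of $e_i^*\circ\gamma$ across the interval of $\mathcal P_i$ containing $t$. Let $\gamma_k$ be the piecewise affine interpolant of $\gamma$ with mesh $\lambda_k^*$. Then $a_i(t)$ is the mean of $(e_i^*\circ\gamma_k)'$ over that interval. By Jensen's inequality, (6.1) and (6.2),

$$\sum_{i\in I_k}\int_0^1a_i^2\,dt\le4b^{2k}.$$

Let $G_i=\{t:|a_i(t)|\le\alpha_i/2\}$. Chebyshev's inequality gives

$$\sum_{i\in I_k}m([0,1]\setminus G_i)\le16\cdot4^kb^{2k}=o(16^k).$$

So for large $k$,

$$\sum_{i\in I_k}m(T\cap G_i)\ge\tfrac12\,16^km(T).\tag{6.3}$$

Let $J\in\mathcal P_i$ lie in $G_i$. Across $J$, the function $w_i\circ\gamma$ increases by at least $\alpha_i\lambda_i/2=\delta_i$. It therefore takes a value in $\delta_i\mathbb Z$ at some $t_0\in J$.

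Put $s=c\eta_i\delta_i/(2b^k)$. Since $\lambda_{i+1}\le4\cdot16^{-k}\delta_i$, we have $4\lambda_{i+1}\le s\le\lambda_i/2$ for large $k$. By (6.2), no point within distance $s$ of $t_0$ belongs to $T$. Hence the intervals of $\mathcal P_{i+1}$ which lie in $J$ and miss $T$ have total length at least

$$s/2=\kappa_k\lambda_i,\qquad\text{where }\kappa_k=\frac{c}{8k^2(8b)^k}.$$

Let $E_i$ be the union of the intervals of $\mathcal P_i$ which meet $T$. These sets decrease, and we have shown that $m(E_i\setminus E_{i+1})\ge\kappa_km(T\cap G_i)$ for $i\in I_k$. Summing and using (6.3), we obtain

$$1\ge\frac{c\,m(T)}{16k^2}\Big(\frac2b\Big)^k.$$

This is false for large $k$. □

*Remarks.* (1) The function in Theorem 6.1 is the composition of the bounded operator $x\mapsto(\eta_i^{1/2}w_i(x))_i$ into $\ell_2$ with a function of the form $\sum f_i(x_i)$. It is thus only a linear substitution away from the class treated in [3, Theorem 7.6].

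(2) The construction works for any unit functional $\ell$. If $X$ is separable, carry it out for a sequence of functionals which separates points, and add the results with weights $2^{-j}$. The Lipschitz smooth points of the sum have length zero on every $C^1$ curve with nonvanishing derivative, since such a curve is locally a Lipschitz graph over one of the functionals.

(3) Theorems 5.1 and 6.1 leave open the range $1/4\le\beta\le5/2$. We do not know the critical exponent even in Hilbert space.
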